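\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)},aysep={}}

\spnewtheorem*{defn}{Definition}{\bfseries}{\itshape}
\spnewtheorem*{exmp}{Example}{\bfseries}{\rmfamily}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\mainmatter

\title{The Approximation Threshold for Universal Discretization of Min-Sum Geometric Network Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Discretization of Geometric Network Problems}
\institute{}
\maketitle

\begin{abstract}
In a min-sum geometric network problem, any number of centers are placed in space so as to minimize a weighted sum of center-to-terminal and center-to-center distances.
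We ask how well all such problems can be approximated using one finite set of candidate locations, chosen from the $n$ terminals alone.
For every norm on $\R^d$, we determine the threshold exactly: it is the absolute projection constant $\gamma$ of the dual space.
Thus it is $1$ for the rectilinear norm, $4/\pi$ in the Euclidean plane, and $3/2$ in Euclidean $3$-space.
For a fixed norm and fixed $\eps>0$, the ratio $\gamma+\eps$ is achieved by $O(n)$ candidates computable in time $O(n\log n)$.
For each ratio below $\gamma$, some terminal set admits no finite set of candidates.
If the graph of links between the centers has bounded treewidth, then $O(n)$ candidates give the ratio $1+\eps$.
For strictly convex norms with $d\ge2$, no minor-closed class of unbounded treewidth admits ratios arbitrarily close to~$1$.
\keywords{Geometric optimization $\cdot$ Network design $\cdot$ Steiner points $\cdot$ Discretization $\cdot$ Projection constant $\cdot$ Treewidth}
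\end{abstract}

\section{Introduction}
This paper is about sets of candidate centers which remain valid when the centers interact with each other.
Let $E=(\R^d,\|\cdot\|)$ be a normed space and $X\subset E$ be a set of $n$ \emph{terminals}.
A \emph{network} on $X$ is a finite graph with non-negative edge weights $\omega_{uv}$ whose vertices are the terminals and some additional vertices, called \emph{centers}.
The subgraph induced by the centers is the \emph{topology} of the network.
A \emph{placement} $g$ assigns a point of $E$ to each center and leaves the terminals where they are; several centers may share a point.
Its cost is
$$\cost(g)=\sum_{uv}\omega_{uv}\,\|g(u)-g(v)\|.$$

\begin{defn}
A finite set $C\subset E$ is an \emph{$\alpha$-network collection} for $X$ if, for every network on $X$ and every placement $g$ of it, there is a placement $g'$ with all the centers in $C$ and $\cost(g')\le\alpha\,\cost(g)$.
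If this is required only for topologies from a class $\cal G$, we speak of an $\alpha$-network collection \emph{with respect to $\cal G$}.
\end{defn}

The set $C$ is thus chosen before the number of centers, the links, and the weights are known.
It serves all problems of the following kind at once.\medskip

\noindent\textbf{Geometric Network problem.}
Given $X$ and an arbitrary family of networks on $X$, each with a non-negative fixed charge, choose a network and a placement minimizing the charge plus the cost.\medskip

\noindent\textbf{Discrete Network problem.}
The same, but the centers have to be placed in a given finite set $C$.\medskip

If $C$ is an $\alpha$-network collection, $\alpha\ge1$, then a $\beta$-approximate solution of the second problem is an $\alpha\beta$-approximate solution of the first.
The model includes:
\begin{itemize}[label={$\bullet$}]
\item $k$-median and facility location, with any capacities and assignment rules, where the topology has no edges;
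\item Steiner trees with flow-dependent weights, connected and hierarchical facility location, where the topology is a forest;
\item hub location, the multifacility Weber problem, and the minimum cost communication networks of \citet{Gilbert}, where the topology is unrestricted.
\end{itemize}

\noindent\textbf{Related work.}
\citet{Shen} proved that, for a fixed norm and fixed $\eps$, there is a set of $O(n)$ points which approximates every point of space, within the factor $1+\eps$, with respect to its distances to all the terminals.
In our terms, this is a $(1+\eps)$-network collection with respect to edgeless graphs.
The guarantee says nothing about distances between centers: two centers which are very close and joined by a heavy link may be sent to different candidates.

For linked centers, candidate sets are known in special cases.
In the rectilinear norm, the grid of \citet{Hanan}, which has up to $n^d$ points, contains exact solutions of many network problems \citep{Zach}.
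For Euclidean Steiner trees with equal edge weights, the banyans of \citet{RS} supply $O(n)$ candidates with ratio $1+\eps$.
The choice $C=X$ leads to the $0$-extension problem, where random partitions give the ratio $O(d)$ for arbitrary networks \citep{CKR,LN}.

The closest negative result comes from the study of flow sparsifiers.
\citet{CT} considered random maps of the tight span of a finite metric onto a finite set.
They showed that nothing is lost for five terminals, while for some six terminals any bounded number of Steiner nodes loses a factor of $1+10^{-18}$.
Larger lower bounds, under a restriction on the number of Steiner nodes, are given by \citet{CTY}.
We know of no earlier determination of the best ratio for any norm which is not isometric to the rectilinear one.\medskip

\noindent\textbf{Our contributions.}
We find this ratio for every norm.
Let $\gamma(E)$ be the absolute projection constant of the dual space $E^*$; an elementary definition is given in Sect.~2.
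For $\eps\in(0,1]$, every set of $n$ terminals has a $(\gamma(E)+\eps)$-network collection of size $(2d/\eps)^{O(d)}n$ (Theorem~\ref{th:upper}).
For $\alpha<\gamma(E)$, some finite set has no $\alpha$-network collection of any size (Theorem~\ref{th:lower}).
So, as $\alpha$ passes $\gamma(E)$, the worst-case number of candidates drops from infinite to linear.
In the Euclidean plane, this happens at $4/\pi$, even if only planar topologies are allowed.

We then ask which topologies are responsible for the loss.
With respect to graphs of bounded treewidth, linear-size $(1+\eps)$-network collections exist for every fixed norm and every fixed $\eps$ (Theorem~\ref{th:tw}).
The links to the terminals are not restricted here.
For strictly convex norms with $d\ge2$, bounded treewidth is also necessary among minor-closed classes (Theorem~\ref{th:dich}).

Two limitations should be stated.
The constant in the treewidth bound is extremely large.
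Also, the lower bound concerns sets which are independent of the number $k$ of centers, like those of Hanan and Shenmaier.
If the size may grow with $k$, then $(2dk/\eps)^{O(d)}n$ candidates give the ratio $1+\eps$ (Proposition~\ref{pr:k}).

\section{Basic definitions and properties}
We write $B(p,r)$ for the closed ball in $E$ and $\nu\otimes a$ for the linear map $v\mapsto\nu(v)a$.
Running times refer to the real RAM model.

\begin{defn}
A \emph{frame} for a non-zero subspace $F\subseteq E$ consists of unit vectors $a_1,\dots,a_m\in E$ and linear functionals $\nu_1,\dots,\nu_m$ on $F$ such that $v=\sum_i\nu_i(v)a_i$ for all $v\in F$.
Its \emph{stretch} is the maximum of $\sum_i|\nu_i(v)|$ over the unit vectors $v\in F$.
The infimum of the stretches of all frames for $F$ is denoted by $\gamma(F)$.
\end{defn}

\begin{exmp}
The coordinate vectors and functionals form a frame of stretch $1$ for the rectilinear norm.
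In the Euclidean plane, take $m\ge2$ unit vectors $a_i$ at angles $\pi i/m$ and put $\nu_i=\frac2m\langle a_i,\cdot\rangle$.
The stretch of this frame tends to $4/\pi$.
\end{exmp}

A frame for $E$ is, up to normalization, a factorization of the identity of $E$ through $\ell_1^m$.
Its adjoint factors the identity of $E^*$ through $\ell_\infty^m$.
Hence $\gamma(E)$ is the absolute projection constant of $E^*$ \citep[see][]{TJ}, and classical results give the following values.

\begin{fact}{\rm\citep{Nachbin,Grunbaum,Rutovitz,KS}}\label{f:values}
We have $1\le\gamma(E)\le\sqrt d$, and $\gamma(E)=1$ only if $E$ is isometric to $\ell_1^d$.
For the Euclidean norm, $\gamma(E)$ is $4/\pi$ if $d=2$, is $3/2$ if $d=3$, and is asymptotic to $\sqrt{2d/\pi}$ as $d\to\infty$.
\end{fact}

All our upper bounds start by solving a problem with one scale and no terminals.
We perturb the centers so that each link either collapses to a point or can afford a small fixed penalty.
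This penalty will later pay for moving its ends to candidates.

\begin{defn}
Let $g$ map the vertices of a graph to $E$.
An \emph{$(\alpha,\delta)$-rounding of $g$ at scale $r$} is a random map $R$ of the vertices to $E$ such that always $\|R(v)-g(v)\|\le r$ and, for every edge $uv$,
$$\mathbb E\,\|R(u)-R(v)\|+\delta r\,\Pr[R(u)\ne R(v)]\le\alpha\,\|g(u)-g(v)\|.$$
A graph is \emph{$(\alpha,\delta)$-roundable} if such a rounding exists for each of its subdivisions, each map $g$, and each $r>0$.
\end{defn}

The first example is the usual randomly shifted grid, applied in the coordinates of a frame.

\begin{lemma}\label{l:frame}
If $E$ has a frame of $m$ vectors with stretch $\alpha$, then every graph is $((1+m\delta)\alpha,\delta)$-roundable for every $\delta>0$.
\end{lemma}

\begin{proof}
Let $h=r/m$ and let $\theta$ be uniform in $[0,1]$.
Put $z_i(v)=\lfloor\nu_i(g(v))/h+\theta\rfloor$ and $R(v)=h\sum_iz_i(v)a_i$.
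Then $\|R(v)-g(v)\|\le mh=r$.
The integer $J=\sum_i|z_i(u)-z_i(v)|$ has expectation
$$\sum_i|\nu_i(g(u)-g(v))|/h\le\alpha\|g(u)-g(v)\|/h.$$
It remains to note that $\|R(u)-R(v)\|\le hJ$ and that $R(u)\ne R(v)$ implies $J\ge1$.
\qed
\end{proof}

\begin{lemma}\label{l:small}
For $\xi\in(0,1]$, the space $E$ has a frame of $(2d/\xi)^{O(1)}$ vectors with stretch at most $\gamma(E)+\xi$.
\end{lemma}

\begin{proof}
Put $\zeta=\xi/(20d)$ and take a frame of stretch $\alpha\le\gamma(E)+\zeta\le2d$.
Fix an Auerbach basis, that is, a basis of unit vectors $e_j$ whose coordinate functionals have norm $1$.
Then $\|\nu_i\|\le\sum_j|\nu_i(e_j)|$, so $\Lambda=\sum_i\|\nu_i\|\le2d^2$.
Draw $m$ independent indices $i_1,\dots,i_m$ with probabilities $\|\nu_i\|/\Lambda$, and let
$$\nu'_k=\frac{\Lambda\,\nu_{i_k}}{m\|\nu_{i_k}\|},\qquad T=\sum_k\nu'_k\otimes a_{i_k},\qquad N(v)=\sum_k|\nu'_k(v)|.$$
The expectation of $T$ is the identity $I$, and $\mathbb E\,N(v)\le\alpha$ for unit $v$.
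Each such $N(v)$ and each matrix entry of $T$ is an average of $m$ independent variables bounded by $\Lambda$.

Take a $\zeta$-net of the unit sphere of size at most $(3/\zeta)^d$.
By Hoeffding's inequality, for some $m=(2d/\xi)^{O(1)}$ there is an outcome in which $N\le\alpha+\zeta$ on the net and all entries of $T-I$ are at most $\zeta/d^2$ in absolute value.
Then $\|T-I\|\le\zeta$ and, since $N$ is a seminorm, $N\le(\alpha+\zeta)/(1-\zeta)$ on the whole sphere.
The vectors $a_{i_k}$ and the functionals $\nu'_k\circ T^{-1}$ form a frame of stretch at most $(\alpha+\zeta)/(1-\zeta)^2\le\gamma(E)+\xi$.
\qed
\end{proof}

\section{Linear-size network collections}
Near a point $p$, the candidates should have a spacing proportional to the distance $\rho(p)$ from $p$ to $X$.
A finite set cannot provide this everywhere.
We provide it where the terminals do not look like a single point, and send the rest of the space to the terminals.

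\subsection{Covering the active points}
Call $p\notin X$ \emph{$K$-active} if the ball $B(p,K\rho(p))$ contains two terminals at distance at least $\rho(p)/K$ from each other.
Equivalently, $\beta(p)\le\ln K$, where
$$\beta(p)=\min_{x,y\in X,\ x\ne y}\ \ln\max\Big\{\frac{\|p-x\|}{\rho(p)},\ \frac{\|p-y\|}{\rho(p)},\ \frac{\rho(p)}{\|x-y\|}\Big\}.$$
We assume $n\ge2$, since otherwise $C=X$ has all the properties we need.
If $\|p-q\|=s\rho(p)$ with $s\le1/2$, then replacing $p$ by $q$ changes each distance to a terminal by a factor in $[1-s,1+s]$.
Therefore
\begin{equation}\label{eq:lip}
|\ln\rho(p)-\ln\rho(q)|\le2s,\qquad|\beta(p)-\beta(q)|\le4s.
\end{equation}

Our candidates are nets of concentric balls around well-separated pairs, as in \citet{AM} and \citet{Shen}.
The next statement is obtained by applying the Euclidean well-separated pair decomposition to a Euclidean norm which is within a factor $\sqrt d$ of the given one.

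\begin{fact}{\rm\citep{CK}}\label{f:wspd}
There is a list of $(2d)^{O(d)}n$ ordered pairs of terminals such that, for any distinct $z,y\in X$, some listed pair $(a,b)$ satisfies $\|z-a\|,\|y-b\|\le\|z-y\|/4$.
For a fixed norm, it is computable in time $O(n\log n)$.
\end{fact}

\begin{lemma}\label{l:cover}
For $K\ge2$ and $\eta\in(0,1]$, there is a set $C\supseteq X$ of size $(2d/\eta)^{O(d)}n\ln K$ such that every $K$-active point $p$ is within $\eta\rho(p)$ of $C$.
\end{lemma}

\begin{proof}
For each listed pair $(a,b)$ and each $r=2^i\|a-b\|$ with integer $|i|\le\log_2K+3$, add to $X$ an $(\eta r/2)$-net of $B(a,2r)$ with at most $(1+8/\eta)^d$ points.

Let $p$ be $K$-active, $\rho=\rho(p)$, and let $z$ be a terminal nearest to $p$.
Some terminal $y$ satisfies $\rho/(2K)\le\|z-y\|\le2K\rho$.
Choose such a $y$ as close to $z$ as possible, and take the pair $(a,b)$ for $z,y$.
The terminal $a$ is closer to $z$ than $y$ is, so $\|z-a\|<\rho/(2K)$ and $\|p-a\|\le2\rho$.
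Moreover, $\rho/(4K)\le\|a-b\|\le3K\rho$, so one of the radii $r$ used for this pair lies in $[\rho,2\rho)$.
The corresponding net has a point within $\eta\rho$ of~$p$.
\qed
\end{proof}

\subsection{From one scale to all scales}

\begin{lemma}\label{l:transfer}
For $\eps,\delta\in(0,1]$, there is a set $C$ of size $(2d/(\eps\delta))^{O(d)}n$ which, for every $\alpha\ge1$, is an $(\alpha+\eps)$-network collection for $X$ with respect to the $(\alpha,\delta)$-roundable graphs.
For a fixed norm and fixed $\eps,\delta$, it is computable in time $O(n\log n)$.
\end{lemma}

\begin{proof}
Put $\xi=\eps/24$ and take $C$ from Lemma~\ref{l:cover} with $\ln K=\ln(1/\xi)+1/\xi+1$ and $\eta=\xi\delta/30$.
The bounds on size and time follow.
Given a placement $g$ of a network with an $(\alpha,\delta)$-roundable topology, we construct a random placement $g'$ in $C$ such that
\begin{itemize}
\item[({\tt a})] $\|x-g'(v)\|\le(1+\eps)\|x-g(v)\|$ for every terminal $x$ and center $v$;
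\item[({\tt b})] $\mathbb E\,\|g'(u)-g'(v)\|\le(\alpha+\eps)\|g(u)-g(v)\|$ for every edge $uv$ of the topology.
\end{itemize}
Some outcome of $g'$ then has the required cost.

Choose $\rho_0>0$ so small that $B(p,K\rho(p))$ contains only one terminal whenever $\rho(p)\le\rho_0$.
Subdivide the edges of the topology, along their straight segments, into pieces of length at most $\xi\rho_0/2$.
By the triangle inequality, it suffices to treat the subdivided graph.

\emph{Construction.}
Let $\theta$ be uniform in $[0,1]$.
Call a point $p$ \emph{passive} if $p\in X$ or $\beta(p)>\ln(1/\xi)+\theta/\xi$.
Fix an order on $X$, and let $\pi(p)$ be the first terminal in $B(p,2\rho(p))$.
For $p\notin X$, put $j(p)=\lfloor\ln\rho(p)-\theta\rfloor$.
For each integer $j$, take an $(\alpha,\delta)$-rounding $R_j$ of $g$ at scale $r_j=\xi e^j$, independent of $\theta$.
Note that
$$\xi\rho(p)/e^2\le r_{j(p)}\le\xi\rho(p).$$
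Now let $p=g(v)$.
If $p$ is passive, put $g'(v)=\pi(p)$.
Otherwise, let $g'(v)$ be the point of $C$ nearest to $R_{j(p)}(v)$, with ties broken by a fixed order.

\emph{Property\/} ({\tt a}).
Suppose that $p$ is not passive.
The point $R_{j(p)}(v)$ is within $\xi\rho(p)$ of $p$, so it is $K$-active by (\ref{eq:lip}).
Hence
\begin{equation}\label{eq:snap}
\|g'(v)-R_{j(p)}(v)\|\le2\eta\rho(p)\le\delta r_{j(p)}/2,\qquad\|g'(v)-p\|\le2\xi\rho(p),
\end{equation}
and ({\tt a}) follows.
If $p\in X$, then $g'(v)=p$.
If $p\notin X$ is passive, the set $Y=X\cap B(p,\rho(p)/\xi)$ has diameter less than $\xi\rho(p)$ and contains $\pi(p)$.
This gives ({\tt a}) for $x\in Y$.
For $x\notin Y$, we use $\|p-\pi(p)\|\le2\rho(p)\le2\xi\|x-p\|$.

\emph{Property\/} ({\tt b}).
Let $p=g(u)$ and $q=g(v)$.
If $\rho(p)<\rho_0/2$, both ends always go to the same terminal.
Otherwise $\|p-q\|=s\rho$, where $\rho=\rho(p)$ and $s\le\xi$.
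Depending on $\theta$, one of four cases occurs.
\begin{enumerate}
\item Both points are passive.
The set $Y$ above lies in $B(p,(1+\xi)\rho)$.
Each of the balls $B(p,2\rho(p))$ and $B(q,2\rho(q))$ contains this ball and lies in $B(p,\rho/\xi)$.
So both meet $X$ exactly in $Y$, and $g'(u)=g'(v)$.
\item Exactly one point is passive.
By (\ref{eq:lip}), this has probability at most $4\xi s$, and here $\|g'(u)-g'(v)\|\le3\rho$.
\item Neither is passive and $j(p)\ne j(q)$.
This has probability at most $2s$, and (\ref{eq:snap}) gives $\|g'(u)-g'(v)\|\le6\xi\rho$.
\item Neither is passive and $j(p)=j(q)=j$.
If $R_j(u)=R_j(v)$, then $g'(u)=g'(v)$.
If not, (\ref{eq:snap}) gives $\|g'(u)-g'(v)\|\le\|R_j(u)-R_j(v)\|+\delta r_j$.
So the expectation conditional on $\theta$ is at most $\alpha s\rho$.
\end{enumerate}
Altogether, $\mathbb E\,\|g'(u)-g'(v)\|\le(\alpha+24\xi)s\rho=(\alpha+\eps)\|p-q\|$.
\qed
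\end{proof}

\subsection{Collections for arbitrary topologies}
Take the frame of Lemma~\ref{l:small} with $\xi=\eps/4$, let $m$ be its size, and put $\delta=\eps/(8dm)$.
By Lemma~\ref{l:frame}, every graph is $(\gamma(E)+\eps/2,\delta)$-roundable.
Lemma~\ref{l:transfer}, applied with $\eps/2$, now yields the first main result.

\begin{theorem}\label{th:upper}
For every norm on $\R^d$ and every $\eps\in(0,1]$, each set of $n$ terminals has a $(\gamma(E)+\eps)$-network collection of size $(2d/\eps)^{O(d)}n$.
For a fixed norm and fixed $\eps$, it is computable in time $O(n\log n)$.
\end{theorem}

The same lemma shows what is gained by knowing the number of centers.

\begin{proposition}\label{pr:k}
For $\eps\in(0,1]$, each set of $n$ terminals has a $(1+\eps)$-network collection of size $(2dk/\eps)^{O(d)}n$ with respect to the graphs with at most $k$ vertices.
\end{proposition}

\begin{proof}
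By Lemma~\ref{l:transfer}, it suffices to show that these graphs are $(1+(k+1)\delta,\delta)$-roundable for all $\delta>0$.
Put $h=r/(k+1)$ and $t_p=\max\{0,1-h/\|p\|\}$, with $t_0=0$.
The map $p\mapsto t_pp$ collapses $B(0,h)$ and moves points by at most $h$.
It is $1$-Lipschitz, because for $\|p\|\ge\|q\|$ we have
$$\|t_pp-t_qq\|\le t_q\|p-q\|+(t_p-t_q)\|p\|\le t_q\|p-q\|+(1-t_q)(\|p\|-\|q\|).$$
As long as two of the $k$ original vertices are at a distance in $(0,h)$, apply a translate of this map which merges them to the whole subdivision.
There are at most $k-1$ such steps.

Each original edge is now a polygonal path.
If its length is less than $h$, its ends coincide, and we send all its vertices there.
Otherwise, divide it into arcs with lengths in $[h,2h)$.
Cut each arc at a uniformly random point and send the two parts to the respective ends of the arc.
A cut in an arc of length $\ell$ costs at most $\ell+\delta r$, so the expected cost per unit length is at most $1+\delta r/h$.
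No vertex moves by more than $(k+1)h=r$ in total.
\qed
\end{proof}

\section{The lower bound}
We show that the ratio $\gamma(E)$ cannot be improved.
Dense terminals force a cheap placement of a fine lattice network to be close to the identity.
If the placement takes boundedly many values, then in the limit its derivative is carried by the walls between its cells, where it has rank one.
So it expresses the identity as an average of rank-one maps, as a frame does.
Extracting a linear map from a nonlinear one by averaging derivatives is a familiar method in Lipschitz extension theory \citep{JLS}.

For later use, we work with any non-zero subspace $F\subseteq E$.
We identify it with $\R^l$ by choosing a basis $e_1,\dots,e_l$, and denote the inclusion $F\to E$ by $\iota$.

\subsection{Choosing the directions of links}

\begin{lemma}\label{l:dual}
For every $\zeta>0$, there are finitely many non-zero vectors $v_j\in\mathbb Z^l$, including $e_1,\dots,e_l$, weights $\omega_j>0$, and a linear functional $L$ on the space of linear maps $F\to E$ such that
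$$\sum_j\omega_j\|v_j\|\le1+\zeta,\qquad L(\iota)\ge\gamma(F),\qquad|L(\nu\otimes a)|\le\|a\|\,|\nu|_\omega$$
for all $a\in E$ and $\nu\in F^*$, where $|\nu|_\omega=\sum_j\omega_j|\nu(v_j)|$.
\end{lemma}

\begin{proof}
Let $S$ be the unit sphere of $F$.
The functions $v\mapsto\sum_i\|a_i\||\nu_i(v)|$, over all finite decompositions $\iota=\sum_i\nu_i\otimes a_i$, form a convex set of continuous functions on $S$.
This set misses the open convex set of functions with maximum less than $\gamma(F)$.
A separating measure is non-negative, since the latter set is closed under decreasing a function.
So there is a probability measure $\sigma$ on $S$ with $\sum_i\|a_i\|\int|\nu_i|\,d\sigma\ge\gamma(F)$ for every decomposition.

Partition $S$ into finitely many Borel sets $S_j$, each within $\zeta'$ of a non-zero rational vector $u_j$ in every coordinate.
For all $\nu$,
$$\int|\nu|\,d\sigma\le\sum_j\sigma(S_j)|\nu(u_j)|+\zeta'\sum_i|\nu(e_i)|.$$
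After clearing denominators and dropping zero terms, the right-hand side has the form $|\nu|_\omega$.
For small $\zeta'$, we have $\sum_j\omega_j\|v_j\|\le1+\zeta$.
The infimum of $\sum_i\|a_i\||\nu_i|_\omega$ over the decompositions $T=\sum_i\nu_i\otimes a_i$ is a seminorm of $T$ whose value at $\iota$ is at least $\gamma(F)$.
The Hahn--Banach theorem provides~$L$.
\qed
\end{proof}

\subsection{Networks with no good discrete placement}
We use two standard properties of functions of bounded variation.

\begin{fact}{\rm\citep[Chap.~3 and Sect.~4.4]{AFP}}\label{f:bv}
Let $\Omega\subset\R^l$ be an open cube.
\begin{itemize}
\item[{\rm({\tt a})}] A sequence of maps $\Omega\to\R^d$ with bounded $L_1$-norms and bounded total variations has a subsequence converging in $L_1$ to a map of bounded variation.
\item[{\rm({\tt b})}] If a map $g:\Omega\to\R^d$ of bounded variation takes finitely many values, then its distributional derivative is $Dg=(\nu_y\otimes a_y)\,d\lambda(y)$.
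Here $\lambda$ is the surface measure on the jump set of $g$, $\nu_y$ is the normal functional, and $a_y$ is the jump at~$y$.
\end{itemize}
\end{fact}

\begin{lemma}\label{l:lower}
Let $0<\alpha<\gamma(F)$.
There is a finite set $X\subset F$ such that, for every $s$, some network on $X$ has a placement $g_0$ with $\cost(g)>\alpha\,\cost(g_0)$ for all placements $g$ in $E$ whose centers occupy at most $s$ points.
If $l=2$, the topology can be chosen planar.
\end{lemma}

\begin{proof}
Choose $\zeta>0$ with $\alpha(1+2\zeta)<(1-\zeta)\gamma(F)-\zeta$ and apply Lemma~\ref{l:dual}.
Let $Q=[0,1)^l$.
Take a smooth function $\chi:Q\to[0,1]$ with compact support in the interior of $Q$ and $\int\chi\ge1-\zeta$.
Put $b=\max_y|D\chi(y)|_\omega$.
Let $X\subset F$ be a finite set within distance $\zeta/b$ of every point of $Q$.

For an integer $N$, define a network whose centers are the points $z\in Q\cap N^{-1}\mathbb Z^l$.
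Join $z$ to $z+v_j/N$, when this is also a center, with weight $\omega_jN^{1-l}$.
Join $z$ to a nearest terminal with weight $bN^{-l}$.
Weights of repeated edges are added.
The placement $g_0(z)=z$ costs at most $1+2\zeta$.

Suppose that, for some $s$ and all $N$, there is a placement $g_N$ with at most $s$ values and cost at most $\alpha(1+2\zeta)$.
Extend $g_N$ to $Q$ by making it constant on each cell $z+Q/N$.
The terminal edges bound its $L_1$-norm, and the edges in the directions $e_i$ bound its total variation.
By Fact~\ref{f:bv}({\tt a}), a subsequence converges in $L_1$ and almost everywhere to a map $g$ of bounded variation.
We may assume that each of the $s$ values of $g_N$ converges or tends to infinity.
Then $g$ takes at most $s$ values outside a null set, and Fact~\ref{f:bv}({\tt b}) applies.

Put $\Delta=\int_Q\|g(y)-y\|\,dy$.
Along the subsequence, the terminal edges cost at least $b\Delta-\zeta-o(1)$.
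The edges in direction $v_j$ cost
$$\omega_j\int N\,\|g_N(y+v_j/N)-g_N(y)\|\,dy,$$
the integral being over those $y\in Q$ for which $y+v_j/N\in Q$.
These difference quotients converge to $Dg\,v_j$ as distributions, and total variation is lower semicontinuous under this convergence.
So the lower limit of the cost of all the edges between centers is at least
$$\sum_j\omega_j\int\|a_y\||\nu_y(v_j)|\,d\lambda\ \ge\ \int\chi\,L(\nu_y\otimes a_y)\,d\lambda\ =\ L\Big(\int\chi\,Dg\Big).$$
Integration by parts gives
$$\int\chi\,Dg=\iota\int\chi\,dy-\int D\chi(y)\otimes(g(y)-y)\,dy,$$
and the value of $L$ on this map is at least $(1-\zeta)\gamma(F)-b\Delta$.
Adding the two kinds of edges, we get $\alpha(1+2\zeta)\ge(1-\zeta)\gamma(F)-\zeta$, a contradiction.

If $l=2$, draw the topology in $F$ according to $g_0$ and add a center at every crossing.
Subdivide each edge at all the centers lying on it, and merge coinciding pieces by adding their weights.
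The topology becomes planar and the cost of $g_0$ is unchanged.
Any placement of the new network restricts to a placement of the old one of no greater cost.
\qed
\end{proof}

Taking $F=E$, we obtain the counterpart of Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
For every norm on $\R^d$ and every $\alpha<\gamma(E)$, some finite set of terminals has no $\alpha$-network collection.
If $d=2$, this holds already with respect to planar graphs.
\end{theorem}

\section{Network collections for bounded treewidth}
Recall that a \emph{tree decomposition} of a graph assigns a set of vertices, a \emph{bag}, to each node of a tree so that every edge lies in a bag and the nodes whose bags contain a given vertex form a non-empty subtree.
The treewidth is less than $w$ if all the bags can have at most $w$ vertices.
Fix $w\ge3$.
The graphs of treewidth less than $w$ are then closed under minors and subdivisions.

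In this section, a \emph{metric graph} $\Gamma$ is a graph of treewidth less than $w$ whose edges are segments with positive lengths and non-negative weights.
Its points include the interior points of edges; $\omega(z)$ is the weight of the edge containing such a point $z$.
We write $\dist$ for the shortest-path distance, and $\mu$ for length multiplied by weight, regarded as a measure on $\Gamma$.
Balls and diameters refer to $\dist$.
A connected set covered by $q$ balls of radius $r$ has diameter at most $2qr$.\medskip

\noindent\textbf{Idea of the construction.}
We find bottlenecks of at most $w$ vertices each which together block all paths of large diameter.
If they can be cut cheaply, we cut them and collapse the pieces.
Otherwise, around many of them there is a scale at which $\mu$ grows almost linearly with the radius.
The corresponding annulus can be collapsed at almost no loss, which replaces it by long edges.
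This disposes of a fixed fraction of $\mu$, and the rest is treated at a much smaller scale.

\subsection{Blocking long paths}
Let $H$ be a subgraph of $\Gamma$, and let $W$ be a set of at most $w$ vertices of $H$ which includes all those incident with edges outside $H$.
Put $h(y)=\dist(y,W)$.
A \emph{collar} with \emph{base} $W$ is a union $A$ of connected components of $\{y\in H:h(y)<1\}$.
Each such component has diameter at most $2w$.
For $0<s<1$, the \emph{level} $A(s)$ is the finite set $\{y\in A:h(y)=s\}$.

The construction below covers a tree decomposition in $w$ rounds, in the spirit of \citet{FIKMZ}.

\begin{lemma}\label{l:collars}
There is $D=D(w)\ge1$ such that every metric graph with edge lengths at most $1$ has $w$ families of collars with the following properties.
\begin{itemize}
\item[{\rm({\tt a})}] Within each family, the collars with their bases removed are pairwise disjoint.
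\item[{\rm({\tt b})}] If one level is chosen arbitrarily in each collar, then every path avoiding all the chosen levels has diameter at most $D$.
\end{itemize}
\end{lemma}

\begin{proof}
Root a tree decomposition with bags $W_t$, $|W_t|\le w$, and assign each edge to one node whose bag contains it.
Let $H_t$ consist of the bags and the assigned edges of $t$ and its descendants.
A path can leave $H_t$ only at a vertex which lies both in $W_t$ and in the bag of the parent of $t$.
Put $N_t=\{y\in H_t:\dist(y,W_t)<1\}$.

\emph{Construction.}
We define successively finer partitions of the tree into subtrees, the \emph{$j$-regions}, $j=0,\dots,w$.
Each $j$-region carries a set of at most $jw$ vertices.
The only $0$-region is the whole tree, and its set is empty.
A $(j-1)$-region $T$ with set $Z$ is split by repeating the following step.
Take a highest unassigned node $t\in T$.
Let $A_t$ be the union of those components of $N_t$ all of whose points are at distance at least $1$ from $Z$, and add this collar to the $j$th family.
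Form a $j$-region, with set $Z\cup W_t$, from $t$ and all its descendants in $T$ whose bags meet $A_t$.

We use the following observation.
\begin{itemize}
\item[$(*)$] If $t'$ is a descendant of $t$ and $y\in A_t\cap H_{t'}$, then a shortest path from $y$ to $W_t$ has length less than $1$, lies in $A_t$, and meets the bag of every node between $t'$ and $t$, inclusive.
\end{itemize}
In particular, the new region is a subtree with top $t$.
The bag of its top is contained in the new set.
Each of its other bags has a vertex at distance at least $1$ from $Z$ and less than $1$ from $W_t$.
Consequently, after $w$ rounds, all the vertices in the bags of a $w$-region are at distance less than $1$ from its set.

\emph{Property\/} ({\tt a}).
Let $t\ne t'$ be tops of $j$-regions.
If neither is an ancestor of the other, then $H_t\cap H_{t'}\subseteq W_t\cap W_{t'}$.
Let $t$ be an ancestor of $t'$, and suppose that $y\in A_t\cap A_{t'}$.
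If $t$ and $t'$ are in the same $(j-1)$-region, then $W_{t'}$ meets $A_t$ by $(*)$, so $t'$ belongs to the $j$-region of $t$, which is false.
Otherwise, the top $t''$ of the $(j-1)$-region of $t'$ lies between $t'$ and $t$.
By $(*)$, $\dist(y,W_{t''})<1$.
But $W_{t''}$ is contained in the set of that region, so $y\notin A_{t'}$, a contradiction.

\emph{Property\/} ({\tt b}).
Put $D_{w+1}=0$, $D_j=2w^2(2w+1+D_{j+1})$, and $D=D_0$.
An \emph{exit} of a region is a node outside it whose parent is in it.
Suppose that a path $P_0$ of diameter greater than $D$ avoids the chosen levels.
We find nested subpaths $P_j$ of diameter greater than $D_j$ and $j$-regions $T_j$, with sets $Z_j$, such that
\begin{itemize}
\item[$(**)$] $P_j\subseteq H_t$ for the top $t$ of $T_j$, and, for each exit $t'$ of $T_j$, every subpath of $P_j$ contained in $H_{t'}$ has diameter at most $2w$.
\end{itemize}
This is trivial for $j=0$.
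Assume it for some $j<w$.
As $|Z_j|\le w^2$ and the diameter of $P_j$ exceeds $D_j$, some point of $P_j$ is farther than $2w+1+D_{j+1}$ from $Z_j$.
Following $P_j$ from this point, we get a subpath $P_{j+1}$ of diameter greater than $D_{j+1}$ which stays farther than $2w+1$ from $Z_j$.
Among the tops $t$ of the $(j+1)$-regions inside $T_j$, choose a lowest one with $P_{j+1}\subseteq H_t$; the top of $T_j$ is a candidate.
Let $T_{j+1}$ be its region.

An exit $t'$ of $T_{j+1}$ is either an exit of $T_j$, for which $(**)$ is inherited, or the top of another $(j+1)$-region inside $T_j$.
In the second case, $P_{j+1}\not\subseteq H_{t'}$, so each maximal subpath contained in $H_{t'}$ has an end in $W_{t'}$.
This end is farther than $2w+1$ from $Z_j$, so its component of $N_{t'}$ is part of $A_{t'}$.
The subpath cannot reach the chosen level of $A_{t'}$.
Hence it stays in this component and has diameter at most $2w$.
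This completes the induction.

The path $P_w$ has diameter greater than $2w$, so it is not contained in $H_{t'}$ for any exit $t'$ of $T_w$.
By $(**)$, each of its points is therefore within $2w$ of a bag of $T_w$, and thus within $2w+1$ of $Z_w$.
So its diameter is at most $2w^2(2w+1)=D_w$, a contradiction.
\qed
\end{proof}

\subsection{Collapsing an annulus}
On the edges of a collar $A$, the function $h$ is piecewise linear with slopes $\pm1$.
Call $s\in(0,1)$ \emph{regular} if $A(s)$ contains no vertex and no local maximum of $h$.
This excludes finitely many values.
For regular $s$, put $\kappa(s)=\sum_{z\in A(s)}\omega(z)$, and let $f_A$ be the minimum of $\kappa$.
For regular $a<b$, the \emph{annulus} $\{y\in A:a<h(y)<b\}$ is open in $\Gamma$, has boundary $A(a)\cup A(b)$, and has measure $\int_a^b\kappa$.
In particular, $f_A\le\mu(A)$.

The next lemma is a region-growing argument \citep[cf.][]{GVY} in which the loss tends to zero.

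\begin{lemma}\label{l:annulus}
For $\xi\in(0,1]$ and $M\ge1$, there is $\tau=\tau(w,\xi,M)\in(0,1)$ such that every collar with $f_A>0$ and $\mu(A)\le Mf_A$ has an annulus $U$ with $a\ge\tau$, $b\le1/2$, and the following properties:
\begin{itemize}
\item[{\rm({\tt a})}] $\mu(U)\ge\tau f_A$ and $a\kappa(a)+b\kappa(b)\le(1+2\xi)\,\mu(U)$;
\item[{\rm({\tt b})}] some locally constant map $\psi:U\to W$ satisfies $\dist(y,\psi(y))\le(1+\xi)h(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Scale the weights so that $f_A=1$.
Put $\tau_0=1$.
Given $\tau_i$, choose first $\sigma_i\in(0,\tau_i/2)$ and then $\tau_{i+1}>0$ so small that
$$\frac{\sigma_i}2\Big(\frac{\tau_i}{2\sigma_i}\Big)^{1+\xi}>M,\qquad\frac{\xi\sigma_i}2\,\ln\frac{\xi\sigma_i}{2\tau_{i+1}}>M.$$
Let $\tau=\tau_{w^2+1}$.
For some $i\le w^2$, no distance between two vertices of $W$ lies in $(\tau_{i+1},\tau_i]$.

By the second inequality and $\int_0^1\kappa\le M$, there is a regular $a\in(\tau_{i+1}/\xi,\sigma_i/2)$ with $a\kappa(a)\le\xi\sigma_i/2$.
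Let $I(s)=\int_a^s\kappa$, so that $I(\sigma_i)\ge\sigma_i/2\ge\tau$.
If $s\kappa(s)>(1+\xi)I(s)$ for all regular $s\in(\sigma_i,\tau_i/2)$, then $I(s)/s^{1+\xi}$ increases on this interval.
The first inequality then gives $I(\tau_i/2)>M$, which is impossible.
So some regular $b$ in this interval has $b\kappa(b)\le(1+\xi)I(b)$.
Since $a\kappa(a)\le\xi I(b)$, this proves ({\tt a}).

Every distance in $W$ is at most $\xi a$ or greater than $2b$.
Hence being at distance at most $\xi a$ is an equivalence relation on $W$.
For $y\in U$, all the vertices of $W$ at distance less than $b$ from $y$ are in one class.
Let $\psi(y)$ be a fixed representative of that class.
This map satisfies ({\tt b}).
\qed
\end{proof}

\subsection{From one annulus to the whole graph}
A \emph{step map} $\varphi$ of $\Gamma$ takes values in $\Gamma$ and is defined and locally constant outside a finite set of \emph{jumps}, each interior to an edge.
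Its \emph{displacement} is $\sup_y\dist(y,\varphi(y))$.
Denoting its values on the two sides of a jump $z$ by $\varphi(z^\pm)$, put
$$\cost_\delta(\varphi)=\sum_z\omega(z)\big(\dist(\varphi(z^-),\varphi(z^+))+\delta\big).$$

\begin{lemma}\label{l:step}
For every $c>1$, there is $\delta=\delta(w,c)>0$ such that, for every $r>0$, each metric graph has a step map with displacement at most $r$ and $\cost_{\delta r}\le c\,\mu(\Gamma)$.
\end{lemma}

\begin{proof}
Call $c$ \emph{attainable} if such a $\delta$ exists.
Since the lengths can be rescaled, it suffices to verify the condition for one value of $r$, the same for all metric graphs.
By subdividing, we may assume that the edge lengths are at most $1$.

Take the collars of Lemma~\ref{l:collars} and put $\Phi=\sum_Af_A\le w\mu(\Gamma)$.
In each collar, remove a regular level of weight $f_A$, and map each remaining component of $\Gamma$ to one of its points.
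This step map $\varphi_0$ has displacement at most $D$, and
\begin{equation}\label{eq:cut}
\cost_1(\varphi_0)\le(2D+1)\Phi.
\end{equation}
So $(2D+1)w$ is attainable.
Let $c^*$ be the infimum of the attainable values, and suppose that $c^*>1$.
Choose $\xi\in(0,1]$ with $c_0=(1+3\xi)(1+2\xi)<c^*$.
Put $M=2w(2D+1)$ and $\tau=\tau(w,\xi,M)$.
We claim that, if $c$ is attainable, then so is
$$c'=c-(c-c_0)\,\tau/M.$$
As $\tau/M$ does not depend on $c$, this is a contradiction for $c$ close to $c^*$.

If $\Phi\le\mu(\Gamma)/(2D+1)$, then $\varphi_0$ is good enough by (\ref{eq:cut}), because $c'\ge c_0>1$.
Otherwise, one of the $w$ families has $\sum f_A>2\mu(\Gamma)/M$.
Its collars with $\mu(A)>Mf_A$ contribute at most $\mu(\Gamma)/M$ to this sum.
Apply Lemma~\ref{l:annulus} to its other collars with $f_A>0$.
The resulting annuli have disjoint closures, and their union $U$ satisfies $\mu(U)\ge(\tau/M)\,\mu(\Gamma)$.

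The set $\Gamma'=\Gamma\setminus U$ is a subgraph of a subdivision of $\Gamma$.
So it is a metric graph, and its distances are at least those of $\Gamma$.
As $c$ is attainable, $\Gamma'$ has a step map with displacement at most $\xi\tau$ and $\cost_{\delta'}\le c\,\mu(\Gamma')$, where $\delta'\in(0,\xi\tau]$ does not depend on $\Gamma$.
Combine it with the maps $\psi$ on the annuli.
We get a step map $\varphi$ of $\Gamma$ with displacement at most $1$.

The new jumps are the boundary points of the annuli.
A jump $z$ on the level $s\in\{a,b\}$ of its collar costs at most
$$\omega(z)\big((1+\xi)s+\xi\tau+\delta'\big)\le(1+3\xi)\,s\,\omega(z).$$
By Lemma~\ref{l:annulus}({\tt a}), it follows that
$$\cost_{\delta'}(\varphi)\le c_0\,\mu(U)+c\,\big(\mu(\Gamma)-\mu(U)\big)\le c'\mu(\Gamma).$$
In both cases, the displacement is at most $D$ and $\cost_{\delta'}\le c'\mu(\Gamma)$.
Thus $c'$ is attainable.
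\qed
\end{proof}

\begin{theorem}\label{th:tw}
For every $w$ and $\eps\in(0,1]$, there is a constant $c(w,\eps)$ such that, for every norm on $\R^d$, each set of $n$ terminals has a $(1+\eps)$-network collection of size $(c(w,\eps)\,d)^{O(d)}n$ with respect to the graphs of treewidth less than $w$.
For a fixed norm and fixed $w,\eps$, it is computable in time $O(n\log n)$.
\end{theorem}

\begin{proof}
We may assume $w\ge3$.
Take $\delta=\delta(w,1+\eps/4)$ from Lemma~\ref{l:step}, decreased if necessary to be at most $1$.
By Lemma~\ref{l:transfer}, it suffices to show that the graphs in question are $(1+\eps/2,\delta)$-roundable.

Let $g$ map the vertices of a subdivision of such a graph to $E$.
Contract the edges whose ends have the same image, and discard loops and repeated edges.
Give each remaining edge $e=uv$ the length $\ell_e=\|g(u)-g(v)\|$.
Then $g$ extends to a $1$-Lipschitz map of the resulting metric graph.
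For a step map $\varphi$ with displacement at most $r$, let $x_e(\varphi)$ be the sum of $\dist(\varphi(z^-),\varphi(z^+))+\delta r$ over the jumps $z$ on $e$.

By Lemma~\ref{l:step}, for any weights $\omega_e\ge0$, some such $\varphi$ has $\sum_e\omega_ex_e(\varphi)\le(1+\eps/4)\sum_e\omega_e\ell_e$.
So no hyperplane separates the convex hull of the vectors $x(\varphi)$ from the open set $\{x:x_e<(1+\eps/2)\ell_e\mbox{ for all }e\}$.
Hence there is a random $\varphi$ with $\mathbb E\,x_e(\varphi)\le(1+\eps/2)\ell_e$ for all $e$.
The map $R=g\circ\varphi$ on the vertices is the required rounding.
\qed
\end{proof}

\subsection{Bounded treewidth is necessary}
A norm is \emph{strictly convex} if its unit sphere contains no segment.
Examples are the Euclidean norm and all $\ell_p$-norms with $1<p<\infty$.

\begin{lemma}\label{l:strict}
If the norm is strictly convex and $\dim F=2$, then $\gamma(F)>1$.
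\end{lemma}

\begin{proof}
Let $v_1,v_2$ be a basis of $F$ and $v_3=v_1+v_2$.
Choose functionals $v_j^*$ on $E$ of norm $1$ with $v_j^*(v_j)=\|v_j\|$.
Choose disjoint open neighborhoods $O_j$ of the pairs $\pm v_j/\|v_j\|$ in the unit sphere of $E$.
By strict convexity and compactness, there is $\eta>0$ with $|v_j^*|\le1-\eta$ on the sphere outside $O_j$.
For a frame of stretch $1+\zeta$,
$$\|v_j\|=\sum_i\nu_i(v_j)v_j^*(a_i)\le(1+\zeta)\|v_j\|-\eta\sum_{a_i\notin O_j}|\nu_i(v_j)|,$$
so the last sum is at most $\zeta\|v_j\|/\eta$.
For $a_i\in O_3$, we have $a_i\notin O_1\cup O_2$ and $|\nu_i(v_3)|\le|\nu_i(v_1)|+|\nu_i(v_2)|$.
Therefore
$$\|v_3\|\le\sum_i|\nu_i(v_3)|\le\zeta\,(\|v_1\|+\|v_2\|+\|v_3\|)/\eta,$$
which bounds $\zeta$ away from zero.
\qed
\end{proof}

\begin{fact}{\rm\citep{RSey}}\label{f:grid}
A minor-closed class of graphs of unbounded treewidth contains every planar graph.
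\end{fact}

Combining this fact with Lemmas \ref{l:lower} and~\ref{l:strict} and with Theorem~\ref{th:tw}, we arrive at a dichotomy.

\begin{theorem}\label{th:dich}
Fix a strictly convex norm on $\R^d$, $d\ge2$, and a minor-closed class of graphs $\cal G$.
If $\cal G$ has bounded treewidth, then, for every fixed $\eps>0$, each set of $n$ terminals has a $(1+\eps)$-network collection of size $O(n)$ with respect to $\cal G$.
Otherwise, for some $\eps>0$, some finite set of terminals has no $(1+\eps)$-network collection with respect to $\cal G$.
\end{theorem}

For the Euclidean norm, the second alternative holds whenever $1+\eps<4/\pi$.
Indeed, projecting the vectors of a frame orthogonally onto a plane $F$ and renormalizing does not increase the stretch, so $\gamma(F)=4/\pi$ by Fact~\ref{f:values}.

\section{Conclusion}
Once the distances between centers enter a min-sum objective, a set of candidates chosen from the terminals alone loses, in the worst case, the projection constant of the dual space.
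For a fixed norm, linearly many candidates come arbitrarily close to this factor, and arbitrarily close to $1$ if the topology has bounded treewidth.
We have not decided whether the threshold itself is always attained by a finite set.
It would also be useful to know whether the constant in Theorem~\ref{th:tw} can be made polynomial in $1/\eps$ for fixed $w$, and what the threshold for planar topologies is when $d\ge3$.

\end{document}
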